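# No Gap above Quasi-Linear Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Carbonnel and Katsirelos proved that a binary constraint language either is learnable with $O(n\log n)$ queries or requires $\Omega(n^2)$ of them, and asked whether a polynomial gap exists in general. We show that it does not, even if its exponent may depend on the language. First, for every fixed $k$ we construct a relation of arity $3^k$ that requires $\Omega(n\log^k n)$ yes/no queries of any kind. Then, we prove that its chain length is at most $n\cdot 2^{O((\log n)^{4/5})}$, so it is learnable with $n^{1+o(1)}$ partial membership queries when running time is unrestricted. Finally, we deduce that the optimal number of yes/no queries takes infinitely many orders of growth within $n^{1+o(1)}$.

## 1 Introduction

A constraint acquisition system builds a constraint network by questioning a user who can recognise solutions but cannot write the model. The number of questions it needs depends on the language from which the constraints are drawn. Since a person has to answer them, the languages of most interest are those for which this number is close to the number $n$ of variables.

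Bessiere, Carbonnel and Katsirelos (2020) bounded this number from below by the *VC-dimension* of the language, and from above by its *chain length* times $O(\log n)$. For binary languages they obtained a dichotomy between $O(n\log n)$ and $\Omega(n^2)$. They then asked if a gap remains at larger arities: when $O(n\log n)$ Boolean queries are not enough, must there be some $c>1$ for which $o(n^c)$ are not enough either?

Later work shows that no single $c$ serves all languages, because every rational $c\ge1$ is the exponent of a language with VC-dimension $\Theta(n^c)$ (Brakensiek et al. 2025). Those languages are all either linear or polynomially superlinear, so they leave open a gap whose width depends on the language. The natural candidates for intermediate growth have been hard to analyse. For the ternary relation in Example 3 of Bessiere et al., the best published bounds on the VC-dimension are $\Omega(n)$ and $O(n^{4/3})$ (Brakensiek et al. 2026). Moreover, chain length can be asymptotically larger than VC-dimension (Brakensiek, Guruswami, and Putterman 2026), so it needs its own upper bound. We know of no published language whose VC-dimension is proved to be both superlinear and $n^{1+o(1)}$.

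Our first contribution is an explicit sequence of languages $\Gamma_1,\Gamma_2,\ldots$ such that $\Gamma_k$ has VC-dimension $\Omega(n\log^k n)$. The language $\Gamma_k$ consists of one relation of arity $3^k$ over $4^k$ values. The hard instances of $\Gamma_1$ have one constraint for each axis-parallel line of the grid $\{1,2,3\}^m$, and those of $\Gamma_k$ are products of these.

Our second contribution is a proof that $\Gamma_k$ has chain length $n^{1+o(1)}$ for every fixed $k$. Hence the gap fails at arity nine, and replacing $\log n$ by any fixed power of $\log n$ does not restore it for all arities. The proof rests on a structural property of sequences of real equations $u+v+w=0$. After a small fraction of the equations is set aside, the solutions of *all prefixes* of the sequence are spanned by one family of generators, in which each unknown is used a subpolynomial number of times.

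Third, we combine the two bounds to show that the languages $\Gamma_1,\Gamma_8,\Gamma_{15},\ldots$ have pairwise different Boolean query complexities, even up to constant factors.

## 2 Preliminaries

**CSP and acquisition.** We follow Bessiere, Carbonnel and Katsirelos (2020). A language $\Gamma$ is a finite set of relations over a finite domain, and an instance applies these relations to tuples of variables, called scopes. A learner must identify the solution set of a hidden instance on $n$ variables, with no limit on its running time. A *partial membership query* asks if a partial assignment satisfies every constraint whose scope it covers. A *Boolean query* is an arbitrary yes/no question. We write $q_\Gamma(n)$ for the optimal worst-case number of Boolean queries.

**Chain length and VC-dimension.** The chain length $\mathrm{CL}_\Gamma(n)$ is the greatest length of a strictly increasing sequence of solution sets of instances on a common set of at most $n$ variables. A constraint is *non-redundant* in an instance if some assignment violates it and satisfies all the others. The VC-dimension $\mathrm{VC}_\Gamma(n)$ equals the greatest number of non-redundant constraints in an instance on $n$ variables (Observation 4 of Bessiere et al.). It is at most $\mathrm{CL}_\Gamma(n)$.

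**Proposition 1** (Bessiere, Carbonnel, and Katsirelos 2020, Theorem 7). *Every fixed language $\Gamma$ is learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries.*

**Observation 2.** *For every fixed $\Gamma$, we have $\mathrm{VC}_\Gamma(n)\le q_\Gamma(n)=O((\mathrm{VC}_\Gamma(n)+1)\log n)$.*

*Proof.* If there are $N$ solution sets, then $q_\Gamma(n)=\lceil\log_2N\rceil$. Different subsets of the non-redundant constraints of an instance have different solution sets, which gives the lower bound. For the upper bound, every instance is equivalent to one with at most $\mathrm{VC}_\Gamma(n)$ constraints, chosen among $n^{O(1)}$. □

**Zero-sum relations.** Let $L=\{x\in\mathbb R^3: x_1+x_2+x_3=0\}$. Fix a finite set $D$ and six maps $a_1,a_2,a_3,b_1,b_2,b_3:D\to\mathbb R$. For $\tau\in D^3$ let $a(\tau)=(a_1(\tau_1),a_2(\tau_2),a_3(\tau_3))$, and define $b(\tau)$ in the same way. Let
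$$Q=\{\tau\in D^3: a(\tau)\in L\text{ and }b(\tau)\in L\}.$$
A tuple $\tau\in Q$ is *critical* if $a_1(\tau_1)\,b_2(\tau_2)\ne0$.

The *product* of $\tau^1,\ldots,\tau^k\in Q$ is the tuple over $D^k$ whose positions are the words $\pi\in\{1,2,3\}^k$, and whose entry at $\pi$ is $(\tau^1_{\pi_1},\ldots,\tau^k_{\pi_k})$. A product determines its factors. Let $Q_k$ be the set of all products, and let $R_k$ be the set of products with at least one non-critical factor. We call any relation $R_k$ obtained in this way a *zero-sum relation*.

**Example 1.** Let $D=\{0,1\}^2$. On a value $(x,y)$, let $a_1,a_2,a_3$ equal $x,-x,x$ and let $b_1,b_2,b_3$ equal $-y,y,y$. Then $R_1$ consists of the triples $((x_1,y_1),(x_2,y_2),(x_3,y_3))$ such that
$$x_2=x_1+x_3,\qquad y_1=y_2+y_3,\qquad x_1y_2=0$$
over the integers. Throughout the paper, $\Gamma_k$ denotes the language $\{R_k\}$ for this choice of maps.

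**Example 2.** Let $D=\{A,B,C\}$, and write $[d]$ for the indicator function of a value $d$. Take $(a_1,a_2,a_3)=([B],[A],[A]-1)$ and $(b_1,b_2,b_3)=([A],[B],[C]-1)$. Then $Q=\{AAB,ACA,BCC,CAC,CBA,BBB\}$, and only $BBB$ is critical. Thus $R_1$ is the relation in Example 3 of Bessiere et al. This description by real equations and one quadratic monomial is due to Brakensiek et al. (2026), and it is the model for our definition.

A *triangular sequence* is a sequence of pairs $(c_t,\phi_t)$ in which the assignment $\phi_t$ violates the constraint $c_t$ and satisfies $c_s$ for all $s<t$. A chain of $M+1$ solution sets gives a triangular sequence of length $M$. Indeed, going down the chain, we choose at each step an assignment that disappears and a constraint of the next instance that it violates.

**Observation 3.** *Fix a zero-sum relation $R_k$. In a triangular sequence over $\{R_k\}$ on $n$ variables, $\phi_t$ maps the scope of $c_t$ into $Q_k$ for all but $O(n)$ indices $t$.*

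*Proof.* Encode an assignment by the indicator vector of its variable–value pairs. The condition that a given scope is mapped into $Q_k$ is a system of homogeneous linear equations in this vector. If $\phi_t$ fails the condition for $c_t$, then one of the equations for $c_t$ is independent of those for $c_1,\ldots,c_{t-1}$. This happens at most $n|D|^k$ times. □

## 3 Languages of large VC-dimension

In this section we use the maps of Example 1 and prove the following theorem.

**Theorem 4.** *For every fixed $k\geq1$, $\mathrm{VC}_{\Gamma_k}(n)=\Omega(n\log^kn)$.*

Call an instance over $\Gamma_k$ *tight* if every constraint has a *witness*: an assignment that maps its scope into $Q_k\setminus R_k$ and satisfies all other constraints. Let $V_k(n)$ be the greatest number of constraints in a tight instance on at most $n$ variables. This is a conditional non-redundancy in the sense of Brakensiek and Guruswami (2025). By Observation 3,
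$$V_k(n)\le\mathrm{VC}_{\Gamma_k}(n)\le V_k(n)+O(n).\tag{1}$$

**Lemma 5.** *For every $m\ge1$, $V_1(3^m)\ge m3^{m-1}$.*

*Proof.* The variables are the words of $\{1,2,3\}^m$. A *line of direction $j$* consists of three words that agree outside position $j$, ordered by their letter at $j$. We put a constraint on each of the $m3^{m-1}$ lines.

Fix a line, with direction $j^*$ and letters $u_j$ for $j\ne j^*$. Define $f_j,g_j\in\{0,1\}^3$ as follows.

| | $j=j^*$ | $u_j=1$ | $u_j=2$ | $u_j=3$ |
|---|---|---|---|---|
| $f_j$ | 110 | 110 | 011 | 011 |
| $g_j$ | 110 | 101 | 110 | 101 |

Assign to each word $w$ the value $\big(\prod_jf_j[w_j],\ \prod_jg_j[w_j]\big)$.

On a line of direction $j$, the vector $(x_1,x_2,x_3)$ is zero or $f_j$, and $(y_1,y_2,y_3)$ is zero or $g_j$. Both linear equations therefore hold. If the other letters of this line are $w_i$, then
$$x_1y_2=f_j[1]\,g_j[2]\prod_{i\ne j}f_i[w_i]\,g_i[w_i].$$
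We have $f_j[1]g_j[2]=1$ exactly when $j=j^*$. For $i\ne j^*$, we have $f_i[w_i]g_i[w_i]=1$ exactly when $w_i=u_i$. The assignment is thus a witness for the chosen line. □

**Lemma 6.** *For all $k,l,n,n'\geq 1$, $V_{k+l}(nn')\ge V_k(n)V_l(n')$.*

*Proof.* Take tight instances over $\Gamma_k$ and $\Gamma_l$ with variable sets $X$ and $X'$. For each pair of constraints, with scopes $(z_\pi)_\pi$ and $(z'_{\pi'})_{\pi'}$, create a constraint over $\Gamma_{k+l}$ whose variable at position $\pi\pi'$ is $(z_\pi,z'_{\pi'})\in X\times X'$.

Let $\phi,\phi'$ be witnesses for $c,c'$. The assignment $(z,z')\mapsto(\phi(z),\phi'(z'))$ maps every new scope into $Q_{k+l}$. All $k+l$ factors are critical precisely for the pair $(c,c')$. □

*Proof of Theorem 4.* The two lemmas give $V_k(3^{km})\ge(m/3)^k3^{km}$. Take the largest $m$ with $3^{km}\le n$ and apply (1). □

## 4 Stable splittings

We now study systems of equations $u+v+w=0$. Replacing an unknown by several independent copies preserves every solution. We will make such replacements whenever they increase a certain potential, and show that the resulting systems have very few solutions besides the obvious ones.

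Two known ideas guide the argument. One is that small-set expansion limits the dimension of eigenspaces (Arora, Barak, and Steurer 2010). The other is that expansion of links forces nontrivial cocycles to have large support (Kaufman, Kazhdan, and Lubotzky 2014). We prove the statements we need directly.

In this section $p\ge2$ is an integer, all implied constants are absolute, and $i,j,l$ denote $1,2,3$ in some order.

A *splitting* of a finite set $E$ is a triple of partitions of $E$. The blocks of the $i$-th partition are the *$i$-cells*. One should think of $E$ as a set of equations, and of an $i$-cell as the equations that share their $i$-th unknown. An *$ij$-link* is a minimal nonempty set that is both a union of $i$-cells and a union of $j$-cells. A *component* is a minimal nonempty set that is a union of $i$-cells for every $i$. For $T\subseteq E$, let $T^i$ be the union of the $i$-cells that meet $T$.

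Put $h(B)=|B|\ln|B|$. The *potential* of a splitting is
$$\Psi=p\sum_{B\text{ cell}}h(B)-\sum_{B\text{ link}}h(B)-\sum_{B\text{ component}}h(B),$$
where the three kinds of cells and the three kinds of links are counted separately. A splitting is *stable* if no refinement of its partitions has larger potential.

A *solution* on a component $C$ is a map $x:C\to L$ such that $x_i$ is constant on $i$-cells for each $i$. Every $ij$-link $B\subseteq C$ gives a solution $\chi_B$, which vanishes outside $B$ and has $(x_i,x_j,x_l)=(1,-1,0)$ on $B$. Linear combinations of these solutions are *trivial*. Let $\beta(C)$ be the dimension of the space of solutions modulo the trivial ones.

**Proposition 7.** *Let $C$ be a component of a stable splitting. Then*

*(i) every nontrivial solution is nonzero on at least $2^{-O(p^2)}|C|$ elements, and*

*(ii) $\beta(C)\le2^{O(p^4)}|C|^{2/p}$.*

We first derive three expansion properties from stability.

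**Lemma 8.** *The following hold in a stable splitting, for every $\lambda\ge1$.*

*(a) Let $T$ be a nonempty subset of an $ij$-link $B$, with $|T^i|,|T^j|\le\lambda|T|$. Then $|B|\le(e\lambda)^{3p}|T|$. The same holds for a component $B$ if also $|T^l|\le\lambda|T|$.*

*(b) In an $ij$-link $B$, let $T$ be a union of $i$-cells and $T'$ a union of $j$-cells. Then $\min(|T|,|B\setminus T|)\le9p^2|T\triangle T'|$.*

*(c) If $A$ is nonempty and $|A^i\cup A^j|\le\lambda|A|$, then some union $G$ of $ij$-links meeting $A$ satisfies $|A\cap G|\ge|A|/2$ and $|G|\le(2e\lambda)^{3p}|A|$.*

*Proof.* Cutting $t$ elements off a block of size $s$ lowers the corresponding sum of $h$ by an amount between $t\ln(s/t)$ and $t\ln(es/t)$. Refining the cells never increases the sums over links or components.

(a) Cut along $T$ all cells of the two or three kinds concerned. By concavity of the logarithm, the sum over cells drops by at most $3|T|\ln(e\lambda)$. The block $B$ is also cut along $T$, so the sum over links or components drops by at least $|T|\ln(|B|/|T|)$. Stability gives $\ln(|B|/|T|)\le3p\ln(e\lambda)$.

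(b) After complementing both sets in $B$ if necessary, assume $t=|T|\le|B|/2$. Let $d=|T\triangle T'|$. We may assume $d<t$, and then $d>0$ by minimality of $B$.

Cut the $j$-cells along $T$. Within a $j$-cell, this is the same as cutting along $T\triangle T'$. Since $B$ is cut along $T$, stability and concavity give
$$t\ln(|B|/t)\le pd\ln(e|B|/d).$$
Put $\rho=t/d$. Using $\ln(|B|/t)\ge\ln2$ and $1+\ln\rho\le2\sqrt\rho-1$, we obtain
$$\rho\le p\Big(1+\frac{1+\ln\rho}{\ln2}\Big)\le3p\sqrt\rho.$$

(c) Let $S=A^i\cup A^j$. Let $G$ be the union of the $ij$-links $B$ that meet $A$ and satisfy $|S\cap B|\le2\lambda|A\cap B|$. The other links contain at most $|S|/(2\lambda)\le|A|/2$ elements of $A$. Apply (a) to $A\cap B$ for each link $B$ of $G$, and sum. □

*Proof of Proposition 7(i).* Let $x$ be a nontrivial solution whose support $S$ is as small as possible. A nonzero vector of $L$ has at least two nonzero coordinates. Hence, for some $i,j$, the set $A$ on which $x_i$ and $x_j$ are both nonzero has size at least $|S|/3$. Since $A^i\cup A^j\subseteq S$, Lemma 8(c) gives a union $G$ of $ij$-links with
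$$|S\cap G|\ge|S|/6\qquad\text{and}\qquad |G|\le2^{O(p)}|S|.$$

Consider an $ij$-link $B$, and let $d$ be the number of its elements with $x_l\ne0$. Let $c$ be a most frequent value of $x_i$ on $B$, and let $r$ be the number of elements of $B$ with $x_i\ne c$.

There is a set $Y$ of reals such that $T=\{x_i\in Y\}\cap B$ and $B\setminus T$ both have size at least $r/3$. If $c$ occupies at least a third of $B$, take $Y=\{c\}$. Otherwise, add values to $Y$ until they occupy at least a third of $B$. The set $T'=\{-x_j\in Y\}\cap B$ differs from $T$ only where $x_l\ne0$, so Lemma 8(b) gives $r\le27p^2d$.

The nontrivial solution $x-c\chi_B$ agrees with $x$ outside $B$ and is nonzero on at most $r+d$ elements of $B$. By the choice of $x$, it follows that $|S\cap B|\le28p^2d$.

Summing over the links of $G$, we find that $U=G\cap\{x_l\ne0\}$ has size at least $|S|/(168p^2)$. We have $U^i,U^j\subseteq G$ and $U^l\subseteq S$. Lemma 8(a), with $\lambda=2^{O(p)}$, now gives $|C|\le2^{O(p^2)}|U|\le2^{O(p^2)}|S|$. □

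*Proof of Proposition 7(ii).* View solutions as vectors of $\mathbb R^{3|C|}$. Those orthogonal to all trivial solutions form a space of dimension $\beta=\beta(C)$, which we may assume is positive. The orthogonal projection onto this space has trace $\beta$. The space therefore contains a unit vector $x$ with an entry whose square is at least $\beta/(3|C|)$.

We begin with an inequality on each $ij$-link $B$. Let $c$ be a median of $x_i$ on $B$. Apply Lemma 8(b) to the sets $\{x_i>u\}$ and $\{-x_j>u\}$ in $B$, and integrate over $u\in\mathbb R$. This gives
$$\sum_B|x_i-c|\le9p^2\sum_B|x_i+x_j|=9p^2\sum_B|x_l|.$$
Orthogonality to $\chi_B$ says that $\sum_B(2x_i+x_l)=0$, so $|B||c|\le\sum_B|x_i-c|+\frac12\sum_B|x_l|$. Consequently,
$$\sum_B|x_i|\le19p^2\sum_B|x_l|.\tag{2}$$

Let $F=\max(|x_1|,|x_2|,|x_3|)$, and let $m(u)$ be the number of elements with $F\ge u$. Choose $\theta>0$ maximising $\theta^pm(\theta)$, and put $m=m(\theta)$. Then
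$$m(s\theta)\le s^{-p}m\qquad\text{for all }s>0.\tag{3}$$
We claim that $|C|\le2^{O(p^4)}m$.

Wherever $F\ge\theta$, two coordinates have absolute value at least $\theta/2$. So, for some $i,j$, there is a set $A$ with $m/3\le|A|\le m$ on which $|x_i|,|x_j|\ge\theta/2$. By (3), $|A^i\cup A^j|\le2^pm$. Lemma 8(c) gives a union $G$ of $ij$-links with $|A\cap G|\ge m/6$ and $|G|\le2^{O(p^2)}m$. By (2),
$$\sum_G|x_l|\ge\eta\theta m,\qquad\text{where }\eta=\frac1{228p^2}.$$

We discard the small and the large terms of this sum. Put $\kappa=\eta m/(4|G|)\ge2^{-O(p^2)}$. The terms below $\kappa\theta$ contribute at most $\eta\theta m/4$. For $s\ge1$, inequality (3) gives
$$\sum_{F\ge s\theta}F=s\theta\,m(s\theta)+\int_{s\theta}^\infty m(u)\,du\le\frac{2\theta m}{s},$$
so the terms of size at least $8\theta/\eta$ also contribute at most $\eta\theta m/4$. The set
$$U=G\cap\{\kappa\theta\le|x_l|<8\theta/\eta\}$$
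therefore has at least $\eta^2m/16$ elements.

We have $U^i,U^j\subseteq G$, and $|U^l|\le\kappa^{-p}m$ by (3). Lemma 8(a), with $\lambda=2^{O(p^3)}$, gives $|C|\le2^{O(p^4)}|U|$. As $U\subseteq G$, the claim follows.

Finally, the choice of $\theta$ gives $(\max F)^p\le\theta^pm\le\theta^p|C|$. Since $x$ is a unit vector, $\theta^2m\le1$. Hence
$$\beta\le3|C|(\max F)^2\le3|C|^{2/p}\,\frac{|C|}m\le2^{O(p^4)}|C|^{2/p}.\qquad\square$$

## 5 The chain length of zero-sum relations

The main result of this section is the following.

**Theorem 9.** *For every fixed zero-sum relation $R_k$, we have $\mathrm{CL}_{\{R_k\}}(n)\le n\cdot2^{O((\log n)^{4/5})}$.*

An assignment in a triangular sequence need not satisfy the later equations, so we cannot simply apply Proposition 7 to the whole system. Instead, we delete the equations in reverse order and restore stability after each deletion. This is in the spirit of expander pruning (Saranurak and Wang 2019).

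Write $[t]=\{1,\ldots,t\}$. Consider a sequence of triples of symbols $(v_1(t),v_2(t),v_3(t))$, for $t\in[M]$, in which repetitions are allowed. A *$t$-solution* is a map $x:[t]\to L$ such that $x_i(s)$ depends only on $v_i(s)$, for each $i$. A map $g$ from a subset of $[M]$ to $L$ *touches* the pair $(i,v)$ if $g_i(s)\ne0$ for some $s$ with $v_i(s)=v$.

**Proposition 10.** *Fix $0<\delta<1$. For every sequence of $M\ge2$ triples, there are a set $E\subseteq[M]$ of size at least $(1-\delta)M$ and a family $\mathcal G$ of maps $E\to L$ such that*

*(i) every pair $(i,v)$ is touched by at most $2^{O((\log M)^{4/5})}$ members of $\mathcal G$, and*

*(ii) for every $t$, every $t$-solution agrees on $E\cap[t]$ with a linear combination of $\mathcal G$.*

*Proof.* Let $p=\max(2,\lceil(\log_2M)^{1/5}\rceil)$.

*The splittings.* Partition $[M]$ according to the values of $v_1$, of $v_2$ and of $v_3$. Let $\mathcal S_M$ be a refinement of this splitting with maximum potential. Given $\mathcal S_t$, delete the element $t$ and let $\mathcal S_{t-1}$ be a refinement of what remains with maximum potential.

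Each $\mathcal S_t$ is a stable splitting of $[t]$. For $s\le t$, every cell, link or component of $\mathcal S_s$ lies inside one of the same kind in $\mathcal S_t$. From now on, the cells, links and component *of an index $t$* are those that contain $t$ in $\mathcal S_t$. We denote its component by $C(t)$, and always equip it with the splitting $\mathcal S_t$.

*The set $E$.* Let $d_i(t)$ be the size of the $i$-cell of $t$. Let $N_i(t)\ge d_i(t)$ be the number of $s\in[M]$ with $v_i(s)=v_i(t)$.

Deleting $t$ lowers the potential by at most $p\sum_i(1+\ln d_i(t))$. The potential of $\mathcal S_0$ is zero, and that of $\mathcal S_M$ is at least $p\sum_{t,i}\ln N_i(t)-4M\ln M$. It follows that
$$\frac1M\sum_t\sum_i\ln\frac{N_i(t)}{d_i(t)}\le3+\frac{4\ln M}p.$$
All terms are nonnegative. By Markov's inequality, there is a set $E$ of at least $(1-\delta)M$ indices on which
$$d_i(t)\ge N_i(t)/K_0\quad\text{for all }i,\qquad\text{where }\ln K_0=\frac1\delta\Big(3+\frac{4\ln M}p\Big).\tag{4}$$

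*Groups and classes.* Let $\sigma=2^{-O(p^2)}\le1$ be the fraction in Proposition 7(i), and put $\gamma=\sigma/(3\log_2(2M))$. Define the *weight* of a component by
$$w(C)=\sum_{s\in C}\ \sum_{B\ni s}\log_2(2|B|),$$
where $B$ ranges over the three links containing $s$ in the splitting of $C$. Then $1\le w(C)\le3|C|\log_2(2M)$. Each term can only decrease when we pass to a splitting with a smaller index.

Two indices of $E$ belong to the same *group* if their components intersect and have the same values of $\beta$ and of $\lfloor\log_{1+\gamma}w\rfloor$. They belong to the same *$ij$-class* if their $ij$-links $B$ intersect and have the same value of $\lfloor\log_2|B|\rfloor$.

These are equivalence relations. For groups, suppose that $s$ and $t$ are both related to $u$. If one of them is at least $u$, its component contains $C(u)$ and so meets the other component. Otherwise $C(s),C(t)\subseteq C(u)$. If these two were disjoint, we would have $w(C(u))\ge w(C(s))+w(C(t))$, which is impossible because the ratio of any two of these weights is less than $2$. The argument for classes is the same, with sizes in place of weights.

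*Solutions within a group.* Let $t^*$ be the largest index of a group, and let $t$ be any of its indices. Write $C=C(t^*)$ and $C'=C(t)\subseteq C$. Restriction to $C'$ maps solutions to solutions, and trivial ones to trivial ones. We claim that it is a bijection on solutions modulo trivial ones. Since $\beta(C)=\beta(C')$, it suffices to prove injectivity.

Call an element of $C$ *kept* if it lies in $C'$ and each of its links in $C'$ has more than half the size of the corresponding link in $C$. Every other element contributes at least $1$ to $w(C)-w(C')$. This difference is less than $\gamma w(C)\le\sigma|C|$, so fewer than $\sigma|C|$ elements are not kept.

Suppose that a solution $x$ on $C$ restricts to a trivial solution $\sum\mu_{B'}\chi_{B'}$ on $C'$. A link $B$ of $C$ contains at most one link $B'$ of $C'$ of the same kind with $|B'|>|B|/2$. Put $\mu_B=\mu_{B'}$ if there is one, and $\mu_B=0$ otherwise. Then $x-\sum\mu_B\chi_B$ vanishes on every kept element. By Proposition 7(i) it is trivial, and so is $x$. This proves the claim.

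*The family $\mathcal G$.* Each group contributes the following maps, all set to zero outside the group:

- the restrictions to the group of $\beta(C(t^*))$ solutions on $C(t^*)$ that form a basis modulo the trivial ones;
- for each pair $i<j$ and each $ij$-class, the map with $(g_i,g_j,g_l)=(1,-1,0)$ on that class and zero elsewhere.

To prove (ii), let $x$ be a $t$-solution and consider a group that meets $[t]$. Let $u$ be the largest index of this group in $[t]$. All its other indices in $[t]$ belong to $C(u)$. By the claim, the restriction of $x$ to $C(u)$ is a combination of the chosen basis solutions and of the $\chi_B$, for $B$ a link of $C(u)$.

Two indices at most $u$ in the same $ij$-class lie in the same $ij$-link of $\mathcal S_u$, because their own links intersect. Hence, on the part of the group inside $[t]$, the solution $x$ is a combination of the maps contributed by that group. Adding these combinations over all groups gives (ii).

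To prove (i), fix $(i,v)$ and consider the indices $t\in E$ with $v_i(t)=v$. Write $s\preceq t$ if $s\le t$ and the $i$-cell of $s$ lies inside that of $t$. Incomparable indices have disjoint cells, so by (4) every antichain has size at most $K_0$. By Dilworth's theorem, these indices are covered by at most $K_0$ chains.

Along one chain the components are nested, and so are the $ij$-links for each $j\ne i$. Let $\bar\beta=2^{O(p^4)}M^{2/p}$ be the bound in Proposition 7(ii). The chain meets $O(\bar\beta\gamma^{-1}\log M)$ groups, and $O(\log M)$ classes of the two kinds that involve $i$. Maps attached to the third kind of class have $g_i=0$. The number of maps touching $(i,v)$ is therefore
$$O\big(K_0\cdot\bar\beta\gamma^{-1}\log M\cdot(\bar\beta+\log M)\big)=2^{O((\log M)^{4/5})}.\qquad\square$$

We now apply Proposition 10 to each of the $k$ factors. To do so we identify the coordinates that the product structure forces to be equal, as Brakensiek et al. (2025) do for their direct-product relations. In a chain these identifications change over time, which costs a logarithmic factor.

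*Proof of Theorem 9.* By Observation 3, it suffices to bound the length $M\ge2$ of a triangular sequence in which every $\phi_t$ maps the scope of $c_t$ into $Q_k$. Its constraints are distinct, so $M\le n^{3^k}$. For $s\le t$, let $\tau^j(t,s)\in Q$ be the $j$-th factor of the tuple that $\phi_t$ assigns to the scope of $c_s$.

Create a *node* $(z,\pi,j)$ for each variable $z$, position $\pi$ and $j\in[k]$. There are $O(n)$ nodes, each initially forming a set named after itself. Process $c_1,\ldots,c_M$ in order. For each $j\in[k]$ and $i\in\{1,2,3\}$, the constraint $c_t$ merges the sets of all nodes $(z,\pi,j)$ such that $\pi_j=i$ and $z$ is at position $\pi$ in $c_t$. When two sets merge, the result keeps the name of the larger one, with ties broken arbitrarily. Let $v_i^j(t)$ be the name of the resulting set after $c_t$ has been processed.

Each node changes name $O(\log n)$ times. Hence, as $t$ and $\pi$ vary, there are only $O(n\log n)$ distinct *records*
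$$\big(\pi,\ v^1_{\pi_1}(t),\ldots,v^k_{\pi_k}(t)\big).$$

After step $t$, the $j$-th coordinate of $\phi_t(z)$ is the same for all nodes $(z,\pi,j)$ in one set. Sets that had the same name at any two steps up to $t$ lie in one set at step $t$. Thus, for $s\le t$, the $i$-th entry of $\tau^j(t,s)$ depends only on $v_i^j(s)$. In other words,
$$s\mapsto a(\tau^j(t,s))\qquad\text{and}\qquad s\mapsto b(\tau^j(t,s))$$
are $t$-solutions for the sequence $v^j$.

Apply Proposition 10 to each $v^j$ with $\delta=1/(2k)$. We obtain families $\mathcal G_j$ in which each pair is touched at most $K=2^{O((\log n)^{4/5})}$ times. The intersection $E$ of the $k$ index sets has size at least $M/2$.

For $t\in E$, choose $x^{j,t}$ and $y^{j,t}$ in the span of $\mathcal G_j$ that agree with the two $t$-solutions above on $E\cap[t]$. Define $P_t:E\to\mathbb R$ by
$$P_t(s)=\prod_{j=1}^kx_1^{j,t}(s)\,y_2^{j,t}(s).$$
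For $s<t$ some factor $\tau^j(t,s)$ is not critical, so $P_t(s)=0$. All factors $\tau^j(t,t)$ are critical, so $P_t(t)\ne0$. The functions $P_t$ are therefore linearly independent.

On the other hand, they lie in the span of the functions
$$s\mapsto\prod_{j=1}^kf_1^j(s)\,g_2^j(s),\qquad f^j,g^j\in\mathcal G_j.\tag{5}$$
Suppose that such a function is nonzero at some $s$. For each $j$, the vectors $f^j(s),g^j(s)\in L$ each have at least two nonzero coordinates, so both are nonzero at some coordinate $\pi_j$. Then $f^j$ and $g^j$ both touch $(\pi_j,v^j_{\pi_j}(s))$.

Given the record of $s$ and $\pi$, this leaves at most $K^{2k}$ choices for $f^1,g^1,\ldots,f^k,g^k$. So there are $O(K^{2k}n\log n)$ nonzero functions of the form (5), and
$$M\le2|E|\le n\cdot2^{O((\log n)^{4/5})}.\qquad\square$$

## 6 Between quasi-linear and polynomial

Theorems 4 and 9, together with Proposition 1 and Observation 2, give our main result.

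**Theorem 11.** *For every fixed $k\ge1$, the language $\Gamma_k$ requires $\Omega(n\log^kn)$ Boolean queries and is learnable with $n\cdot2^{O((\log n)^{4/5})}$ partial membership queries.*

In particular, $\Gamma_2$ is not learnable with $O(n\log n)$ Boolean queries, yet it is learnable with $o(n^c)$ partial membership queries for every $c>1$. This answers the gap question in the negative. The upper bound also holds for the relations of Example 2.

The two bounds in Theorem 11 do not match. They are nevertheless strong enough to separate infinitely many of the languages from one another.

**Theorem 12.** *For all $k\ge1$ and $j\ge7$, the function $q_{\Gamma_{k+j}}(n)$ is not $O(q_{\Gamma_k}(n))$.*

*Proof.* Suppose that it is. Since $V_k(n)=\Omega(n)$, Observation 2 and (1) give $V_{k+j}(n)=O(V_k(n)\log n)$.

Put $r(u)=V_k(3^u)/3^u$. By Lemmas 5 and 6,
$$V_{k+j}(3^{u+jm})\ge3^{u+jm}(m/3)^j\,r(u).$$
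Hence, for some constant $c>0$ and all large $u$,
$$r(u+jm)\ge\frac{c\,(m/3)^j}{u+jm}\,r(u).$$

Take $m=\lceil u^{1/6}\rceil$. As $j\ge7$, the factor multiplying $r(u)$ is at least $2$ for all large $u$. Starting from a fixed large value, the iteration $u\mapsto u+j\lceil u^{1/6}\rceil$ needs $\Omega(u^{5/6})$ steps to reach $u$, and each step at least doubles $r$. Thus $r(u)\ge2^{\Omega(u^{5/6})}$ for infinitely many $u$. Theorem 9 gives $r(u)\le2^{O(u^{4/5})}$, a contradiction. □

## 7 Conclusion

We have shown that the gap in the learning complexity of binary languages does not extend to all arities. For every $k$, some language of chain length $n^{1+o(1)}$ requires $\Omega(n\log^kn)$ Boolean queries, and infinitely many different query complexities occur in this range.

Our smallest counterexample has arity nine. Does the gap survive for ternary languages? Is the chain length of $\Gamma_k$ in fact $\Theta(n\log^kn)$, or can a single language be learnable with $n^{1+o(1)}$ queries but not with $n\log^{O(1)}n$?
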